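\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\supp}{\mathrm{supp}}
\title{A supporting hyperplane proof of the rational limit in regularized Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian Persuasion with several privately informed receivers whose choices are smoothed by a divergence penalty. Duboscq and de Gournay showed, under a non-degeneracy assumption, that optimal signals converge along a subsequence to an optimal signal of the classical problem when the penalty vanishes. We give a short proof of this theorem in which no approximating signal is constructed. It uses a single supporting hyperplane, taken at the prior, of the lower limit of the regularized values. The original hypothesis of a bounded number of messages is not needed.
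\end{abstract}

\tableofcontents

\section{Introduction}

In the model of Kamenica and Gentzkow \cite{KG}, a sender chooses a distribution of posterior beliefs whose mean is the prior, and a receiver best responds to the realized belief. An optimal signal typically leaves the receiver indifferent between several actions and counts on him to break the tie in favor of the sender. It may therefore perform badly against a receiver who is only nearly rational.

This difficulty has been studied for logit receivers with two actions \cite{FHT,FHTW}, for approximate best responses \cite{CL,LC}, for unfavorable tie-breaking \cite{LRS} and for uncertain preferences \cite{GHS}. Duboscq and de Gournay \cite{DG} consider several receivers with private types, each of whom pays $\varepsilon$ times a divergence from a reference strategy. Their main result \cite[Theorem 2]{DG} justifies this regularization: if every action profile that is played at some belief is the only best response at some belief, then regularized optimal signals accumulate at classical optimal signals as $\varepsilon\to0$.

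The delicate point is that the sender loses nothing in the limit. The general arguments that we know for statements of this kind all modify a signal. In \cite{DG}, a revelation principle provides a finitely supported optimum, its atoms are moved by an amount of order $\sqrt\varepsilon$, and they are reweighted and completed by a new atom so as to restore the mean. Related constructions appear in \cite{CL,LC,GHS}. The shortest such argument, and the closest to ours, is that of Lipnowski, Ravid and Shishkin for tie-breaking in finite models \cite[discussion after Theorem 1]{LRS}. They move the atoms of a finitely supported signal, let the prior move too, and conclude by the continuity of a concave function at an interior point.

Here we work with beliefs rather than signals. The lower limit of the regularized values is a concave function of the prior, so it has a supporting affine function $f$ at the actual prior. We check, one belief at a time, that $f$ dominates the classical gain of the sender. Since $f$ has the same integral under every signal, this bounds all signals at once. There is no reduction to finite support, no mean to restore, no measurable selection and no perturbation to tune with $\varepsilon$. Even the existence of a classical optimum is a consequence of the proof.

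The ingredients are not new. Breaking a tie by moving toward a belief with a unique best response is done in \cite{LRS,DG}, and the use of concavity at an interior prior comes from \cite{LRS}. Supporting affine functions are the prices of the duality theory of Dworczak and Kolotilin \cite{DK}. Describing a smoothed receiver by his expected regret follows \cite{LC}, and our upper bound is the classical penalty method. Our contribution is to take the supporting function of the \emph{limit} of the regularized values, which makes the constructions above unnecessary.

Section \ref{sec:setting} recalls the model and Section \ref{sec:results} states the results. Section \ref{sec:example} illustrates the argument on the judge and prosecutor example. Complete proofs are in Section \ref{sec:proofs}; they use no result of \cite{DG}.

\section{Setting of the problem}\label{sec:setting}

\subsection{Notations and preliminaries}

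We write $\Prob(X)$ for the Borel probability measures on a compact metric space $X$. It carries the topology of weak convergence, which is that of the Prokhorov metric. We rely on two textbook facts.
\begin{itemize}
\item[(F1)] Every sequence in $\Prob(X)$ has a convergent subsequence \cite[Theorem 5.1]{Bil}.
\item[(F2)] Let $F$ be a real-valued concave function on a convex set $K\subset\mathbb R^d$, and let $\mu$ be in the relative interior of $K$. Then there is an affine function $f$ with $f\ge F$ on $K$ and $f(\mu)=F(\mu)$ \cite[Theorem 23.4]{Roc}.
\end{itemize}

\subsection{Agents and variables}

The model is that of \cite{DG}. There is a finite set of states $\mathcal S$, a prior $\mu\in\Prob(\mathcal S)$ and a finite set of receivers $\mathcal L$. Receiver $\ell$ has a finite set of types $\mathcal T_\ell$ and a finite set of actions $\mathcal A_\ell$. We put $\mathcal T=\prod_\ell\mathcal T_\ell$ and $\mathcal A=\prod_\ell\mathcal A_\ell$. The vector of types $t\in\mathcal T$ has law $\eta$ and is independent of the state and the message. In state $s$, receiver $\ell$ of type $t_\ell$ gets $u_{t_\ell}(s,b)$ from his action $b\in\mathcal A_\ell$, and the sender gets $v(s,c)$ from the joint action $c\in\mathcal A$. We write $u_{t_\ell}(\nu,b)$ and $v(\nu,c)$ for the expectations under a belief $\nu\in\Prob(\mathcal S)$.

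\subsection{The receivers' problem}

A \emph{profile} $a\in\mathcal A^{\mathcal T}$ lists a joint action $a_t=(a_{t,\ell})_\ell$ for each $t\in\mathcal T$. It is \emph{admissible} at $\nu$ if each $a_{t,\ell}$ maximizes $u_{t_\ell}(\nu,\cdot)$. We say that $\nu$ \emph{forces} $a$ if $a$ is the only admissible profile at $\nu$. Define
\[
U_a(\nu)=\sum_{t,\ell}u_{t_\ell}(\nu,a_{t,\ell})
\quad\text{and}\quad
R_a(\nu)=\max_{a'}U_{a'}(\nu)-U_a(\nu).
\]
The function $U_a$ is linear, and the \emph{regret} $R_a$ is continuous and nonnegative. The entries of a profile can be optimized separately. Hence $a$ is admissible at $\nu$ exactly when $R_a(\nu)=0$, and $\nu$ forces $a$ exactly when $U_a(\nu)>U_{a'}(\nu)$ for all $a'\ne a$.

\subsection{The sender's problem}

At the belief $\nu$, rational receivers play an admissible profile $a^\star(\nu)$, with ties broken for each $t$ so as to maximize $v(\nu,a_t)$. In terms of the linear functions $V_a(\nu)=\sum_t\eta(t)v(\nu,a_t)$, the gain of the sender is
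\begin{equation}\label{eq:W}
W(\nu)=V_{a^\star(\nu)}(\nu)=\max\{V_a(\nu):R_a(\nu)=0\}.
\end{equation}
A signal is an element of the closed set $\mathsf T_\mu=\{\tau\in\Prob(\Prob(\mathcal S)):\int\nu\,d\tau(\nu)=\mu\}$, and the points of its support correspond to the messages. The classical problem is
\begin{equation}\label{eq:P}
\hat W(\mu)=\sup_{\tau\in\mathsf T_\mu}\int W\,d\tau .
\end{equation}

\subsection{Regularization}

Fix reference strategies $\lambda_\ell\in\Prob(\mathcal A_\ell)$ of full support and a divergence $\vartheta$ with $0\le\vartheta(\cdot,\lambda_\ell)<\infty$. For $\varepsilon>0$, receiver $\ell$ of type $t_\ell$ now plays
\begin{equation}\label{eq:theta}
\theta^\varepsilon_{t_\ell,\nu}\in\underset{\theta\in\Prob(\mathcal A_\ell)}{\mathrm{argmax}}\ \sum_{b\in\mathcal A_\ell}\theta(b)u_{t_\ell}(\nu,b)-\varepsilon\vartheta(\theta,\lambda_\ell).
\end{equation}
For the model to be defined, this maximizer must exist and be Borel in $\nu$. This holds for the Kullback--Leibler divergence used in \cite{DG}, where $\theta^\varepsilon_{t_\ell,\nu}(b)$ is proportional to $\lambda_\ell(b)e^{u_{t_\ell}(\nu,b)/\varepsilon}$.

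The receivers randomize independently. Under the law $q^\varepsilon_\nu(a)=\prod_{t,\ell}\theta^\varepsilon_{t_\ell,\nu}(a_{t,\ell})$ on profiles, $a_t$ is thus distributed as their joint action when the types are $t$. The gain of the sender is therefore
\begin{equation}\label{eq:Weps}
W^\varepsilon(\nu)=\sum_a q^\varepsilon_\nu(a)V_a(\nu),
\end{equation}
and the regularized problem is
\begin{equation}\label{eq:Peps}
\hat W^\varepsilon(\mu)=\sup_{\tau\in\mathsf T_\mu}\int W^\varepsilon\,d\tau .
\end{equation}
We define $\mathsf T_\nu$ and $\hat W^\varepsilon(\nu)$ in the same way for every belief $\nu$.

\section{Main results}\label{sec:results}

\subsection{On the regularization}

We need only two properties of the regularized receivers. The second one is \cite[Lemma 4]{DG} without its restriction on the supports.

\begin{lemma}\label{lem:reg}
Let $\varepsilon_n\to0$.
\begin{itemize}
\item[(i)] If $\nu$ forces $a$, then $W^{\varepsilon_n}(\nu)\to V_a(\nu)$.
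\item[(ii)] If $\tau_n\to\tau$ in $\Prob(\Prob(\mathcal S))$, then $\limsup_n\int W^{\varepsilon_n}d\tau_n\le\int W\,d\tau$.
\end{itemize}
\end{lemma}

The next hypothesis is \cite[Assumption 1]{DG}. It is a form of the potentially unique best response property of \cite{LRS}.

\begin{assumption}\label{asm}
For every $\nu\in\Prob(\mathcal S)$, the profile $a^\star(\nu)$ is forced by some belief $\tilde\nu$ with $\supp(\tilde\nu)\subset\supp(\mu)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asm} holds. Let $\varepsilon_n\to0$, and let $\tau_n$ be a maximizer of \eqref{eq:Peps} for $\varepsilon=\varepsilon_n$. Then $(\tau_n)$ has a convergent subsequence, and the limit of any such subsequence is a maximizer of \eqref{eq:P}. Moreover, $\hat W^{\varepsilon_n}(\mu)\to\hat W(\mu)$.
\end{theorem}

Theorem 2 of \cite{DG} is the case where every $\tau_n$ has at most $M$ support points, for some fixed $M$.

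\subsection{On the number of messages}

The proof in \cite{DG} goes through the other theorem of that paper, a revelation principle. Ours does not. For completeness we record that result as well, with a proof by the usual pooling of messages \cite{KG} and the example of \cite{DG}.

\begin{proposition}\label{prop:messages}
Problem \eqref{eq:P} has a finitely supported maximizer whose atoms $\nu_i$ have pairwise distinct profiles $a^\star(\nu_i)$. In particular, $|\mathcal A|^{|\mathcal T|}$ messages suffice. If $|\mathcal T|=1$, then for any receivers and action sets there are states, a prior and utilities for which every maximizer has exactly $|\mathcal A|$ support points.
\end{proposition}

\begin{remark}
The last sentence of \cite[Theorem 1]{DG} excludes supports of size at most $|\mathcal A|$. In view of the first half of that theorem, the inequality must be read as strict, and this is what is proved there.
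\end{remark}

\section{Example}\label{sec:example}

In the judge and prosecutor example of \cite{KG}, a belief is a probability of guilt $x\in[0,1]$ and the prior is $0.3$. With the Kullback--Leibler divergence and a uniform reference strategy,
\[
W(x)=\mathbf 1_{\{x\ge1/2\}}\quad\text{and}\quad W^\varepsilon(x)=\frac1{1+e^{(1-2x)/\varepsilon}}.
\]
The classical optimum $0.4\,\delta_0+0.6\,\delta_{1/2}$ has value $0.6$. Against the regularized judge it earns only $0.3$ in the limit, because $W^\varepsilon(1/2)=1/2$. This is why one is tempted to modify it.

Instead, let $f$ be a supporting affine function of $F=\liminf_n\hat W^{\varepsilon_n}$ at $0.3$. Since $\hat W^\varepsilon\ge W^\varepsilon$, we have $f(0)\ge0$ and $f(x)\ge1$ for $x>1/2$. The continuity of $f$ gives $f(1/2)\ge1$, which disposes of the tie. Hence
\[
F(0.3)=f(0.3)=0.4\,f(0)+0.6\,f(1/2)\ge0.6 .
\]

\section{Conclusion}

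The convergence theorem of \cite{DG} follows from a bound on the receivers' regret and one supporting hyperplane. The argument shows what Assumption \ref{asm} is for: a continuous function that dominates $W$ at the beliefs without ties must dominate it at every belief the sender can induce. The number of messages, the form of the divergence and the measurability of $a^\star$ play no role.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:reg}}

In \eqref{eq:theta}, compare $\theta^\varepsilon_{t_\ell,\nu}$ with $\delta_b$, where $b$ maximizes $u_{t_\ell}(\nu,\cdot)$. Since $\vartheta\ge0$, the expected utility of $\theta^\varepsilon_{t_\ell,\nu}$ is within $\varepsilon\vartheta(\delta_b,\lambda_\ell)$ of the maximum. Summing over $(t,\ell)$ gives, for every $\nu$,
\begin{equation}\label{eq:regret}
\sum_a q^\varepsilon_\nu(a)R_a(\nu)\le C\varepsilon,
\qquad\text{where } C=|\mathcal T|\sum_\ell\max_{b\in\mathcal A_\ell}\vartheta(\delta_b,\lambda_\ell).
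\end{equation}

(i) Every $a'\ne a$ has $R_{a'}(\nu)>0$, so $q^{\varepsilon_n}_\nu(a')\to0$ by \eqref{eq:regret}. The claim follows from \eqref{eq:Weps}.

(ii) By \eqref{eq:W}, the continuous functions $G_k=\max_a(V_a-kR_a)$ decrease pointwise to $W$ as $k\to\infty$. In particular the bounded function $W$ is Borel. Averaging the inequality $V_a\le G_k+kR_a$ under $q^\varepsilon_\nu$ gives $W^\varepsilon\le G_k+kC\varepsilon$. Hence $\limsup_n\int W^{\varepsilon_n}d\tau_n\le\int G_k\,d\tau$ for every $k$, and we conclude by monotone convergence. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By (F1), the sequence $(\tau_n)$ has a convergent subsequence. Pass to any such subsequence and call its limit $\tau\in\mathsf T_\mu$. Let $K$ be the simplex of beliefs supported in $\supp(\mu)$. The prior lies in the relative interior of $K$. Every $\sigma\in\mathsf T_\mu$ is concentrated on $K$, since $\int\nu(s)\,d\sigma(\nu)=0$ whenever $\mu(s)=0$.

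Each function $\hat W^\varepsilon$ is bounded by $\max|v|$ in absolute value. It dominates $W^\varepsilon$ because $\delta_\nu\in\mathsf T_\nu$, and it is concave because $r\mathsf T_\nu+(1-r)\mathsf T_{\nu'}\subset\mathsf T_{r\nu+(1-r)\nu'}$ for $r\in[0,1]$. As the lower limit is superadditive, $F=\liminf_n\hat W^{\varepsilon_n}$ is also bounded and concave. By (F2), there is an affine function $f$ such that
\[
f\ge F\ \text{ on }K\qquad\text{and}\qquad f(\mu)=F(\mu).
\]

We claim that $f\ge W$ on $K$. Fix $\nu\in K$, let $a=a^\star(\nu)$, and take $\tilde\nu\in K$ forcing $a$, by Assumption \ref{asm}. For $a'\ne a$, the linear function $U_a-U_{a'}$ is nonnegative at $\nu$ and positive at $\tilde\nu$. Thus $\nu_r=(1-r)\nu+r\tilde\nu$ forces $a$ for every $r\in(0,1]$, and Lemma \ref{lem:reg}(i) gives
\[
f(\nu_r)\ge F(\nu_r)\ge\lim_n W^{\varepsilon_n}(\nu_r)=V_a(\nu_r).
\]
Both ends are affine in $r$. Letting $r\to0$ gives $f(\nu)\ge V_a(\nu)=W(\nu)$, as claimed.

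For every $\sigma\in\mathsf T_\mu$, the claim, the optimality of $\tau_n$ and Lemma \ref{lem:reg}(ii) now yield
\[
\int W\,d\sigma\le\int f\,d\sigma=f(\mu)=F(\mu)=\liminf_n\int W^{\varepsilon_n}d\tau_n\le\int W\,d\tau .
\]
So $\tau$ is a maximizer of \eqref{eq:P}.

Taking $\sigma=\tau$ and using Lemma \ref{lem:reg}(ii) again shows that $\hat W^{\varepsilon_n}(\mu)\to\hat W(\mu)$ along our subsequence. By (F1), every subsequence of the original sequence contains one to which this applies, so the whole sequence of values converges. \qed

\subsection{Proof of Proposition \ref{prop:messages}}

The map $\tau\mapsto\int W\,d\tau=\inf_k\int G_k\,d\tau$ is upper semicontinuous on the compact set $\mathsf T_\mu$, so it has a maximizer $\tau$. Let $E$ be a Borel set with $\tau(E)>0$ on which some fixed profile $a$ satisfies $R_a=0$ and $V_a=W$. Let $\bar\nu$ be the conditional mean of $\tau$ on $E$. Admissibility is defined by linear inequalities, so $a$ is admissible at $\bar\nu$ and
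\[
\tau(E)W(\bar\nu)\ge\tau(E)V_a(\bar\nu)=\int_E W\,d\tau .
\]
Pooling $E$, that is, replacing $\tau|_E$ by $\tau(E)\delta_{\bar\nu}$, therefore preserves the mean and optimality.

The finitely many Borel sets $\{R_a=0,\ V_a=W\}$ cover $\Prob(\mathcal S)$. Making them disjoint and pooling all those of positive mass at once gives a finitely supported maximizer. Choose such a maximizer with the fewest atoms. Its atoms have distinct profiles, since two atoms with the same profile could be pooled.

For the last assertion, take $\mathcal S=\mathcal A$, a uniform prior, $u_{t_\ell}(s,b)=\mathbf 1_{\{b=s_\ell\}}$ and $v(s,c)=\mathbf 1_{\{c=s\}}$. Then $W(\delta_s)=1$ for every $s$, while $W(\nu)\le\max_s\nu(s)<1$ for every other belief. The only maximizer is thus $\sum_s\mu(s)\delta_{\delta_s}$, which has $|\mathcal A|$ atoms. \qed

\end{document}
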